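# A Global log log(1/ε) Bound for the Monotone Semidefinite Linear Complementarity Problem in Terms of the Spectrum of a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a monotone semidefinite linear complementarity problem of order $n$ has a solution with $X^*+Y^*\preceq\omega I$, where $\omega$ is known. Let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $(X^*+Y^*)/\omega$. We give a predictor-corrector algorithm that, in exact arithmetic, reduces the infeasibility and the complementarity gap by a factor $\epsilon$ in
$$n^{O(k^2+1)}\big(\log(1/\sigma_{k+1})+\log\log(1/\epsilon)\big)$$
Newton steps, for every $k$ with $\sigma_{k+1}>0$. The bound counts from the first iteration and depends on the data in no other way. As an application, fix $k$ and consider rational semidefinite programs having a complementary optimal pair for which $X^*+Y^*$ has no eigenvalue above $2^p$ and at most $k$ below $2^{-p}$. Their optimal values can be compared exactly with a rational number using a number of unit-cost arithmetic operations polynomial in $p$ and the input size. In the Turing model, with $p$ in unary, this problem is polynomial-time equivalent to PosSLP.

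**Key words.** Semidefinite Linear Complementarity Problem, Semidefinite Programming, Predictor-Corrector Algorithm, Strict Complementarity, Vector Extrapolation, Exact Computation

## 1. Introduction.

Convergence theorems for interior-point algorithms for the SDP (semidefinite program) are of two kinds. Global theorems give explicit iteration bounds proportional to $\log(1/\epsilon)$. Local theorems give bounds proportional to $\log\log(1/\epsilon)$, but only after an unspecified number of iterations. This paper gives a bound that is both global and doubly logarithmic.

Superlinear convergence under strict complementarity was proved by Potra and Sheng [17] and by Luo, Sturm and Zhang [13] for iterates that become increasingly well centered. Kojima, Shida and Shindoh [10] used the Alizadeh-Haeberly-Overton (AHO) direction [1] to obtain quadratic convergence in a fixed neighborhood, assuming strict complementarity but not nondegeneracy. Lu and Monteiro [12] closed a gap in that analysis by slightly modifying the corrector. Without strict complementarity the central path has an expansion in fractional powers [6]. Mohammad-Nezhad, Sampourmahani and Terlaky [14] recently used such expansions to prove local superlinear convergence, given a suitable ramification exponent and a uniform regularity condition.

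These local results involve constants that depend on the instance. In [10] they come from a bound on the distance to the solution set, proved by compactness. That bound can be arbitrarily poor even when the solution is very strictly complementary (Remark 2.5). For linear programs, global bounds with weak or no dependence on $\epsilon$ are known [3, 15, 24]. For the SDP, general real algebraic algorithms achieve a doubly logarithmic dependence on $\epsilon$, at a cost exponential in the number of variables [20].

The distinction matters for exact computation, where the available separation bounds call for a doubly exponentially small $\epsilon$. Whether an SDP can be decided exactly in polynomially many arithmetic operations is a long-standing question [18]. Porkolab and Khachiyan [16] answered it affirmatively when the order of the matrices or the number of variables is fixed. The recent preprint [25] takes a probabilistic approach. Tarasov and Vyalyi [22] showed that exact SDP is at least as hard as PosSLP [4], the problem of deciding whether an integer given by a straight-line program is positive.

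Let $n\ge2$ and $m=n(n+1)/2$. Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, with $X\bullet Y=\operatorname{Tr}XY$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the operator norm. Logarithms are to base 2, and all constants in $O(\cdot)$ are absolute. An *operation* is an exact addition, subtraction, multiplication, division or comparison.

Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an $m$-dimensional affine subspace, given by $m$ linear equations. We assume that it is monotone:
$$(X-X')\bullet(Y-Y')\ge0\quad\text{for all }(X,Y),(X',Y')\in\mathcal F .$$
The SDLCP (semidefinite linear complementarity problem) is:
$$\text{find }(X,Y)\in\mathcal F\text{ with }X\succeq O,\ Y\succeq O,\ X\bullet Y=0. \tag{1}$$
A solution is strictly complementary if $X+Y\succ O$.

We have two main results.

- Theorem 2.3 gives the iteration bound in the abstract, assuming a known bound on some solution. For $k=0$ it is a quantitative form of the principle of [10] that nondegeneracy is unnecessary: no measure of degeneracy or of conditioning of the linear equations enters. For any fixed $k$, the factor in front remains polynomial in $n$, although $k$ eigenvalues of $X^*+Y^*$ may be zero or arbitrarily small.
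- Theorem 6.2 solves rational SDPs exactly in polynomially many operations when $X^*+Y^*$ is at most exponentially large and only a bounded number of its eigenvalues are smaller than exponentially small. Neither the order nor the number of variables is fixed.

Both rest on a structure theorem (Theorem 2.4). Away from $n^{O(k^2+1)}$ exceptional scales, consecutive points of the central trajectory are related by almost the same linear map. They therefore almost satisfy a linear recurrence, which the predictor fits and runs far ahead.

The predictor is a form of minimal polynomial extrapolation [8], regularized as in [21]. The picture of a path with few exceptional scales comes from [24], and the comparison of the path with a simpler curve from [3]. Our elimination of the variables that occur only quadratically is in the spirit of Barvinok [5].

Section 2 states the algorithm and Theorems 2.3 and 2.4. Section 3 collects lemmas, and Sections 4 and 5 prove the two theorems. Section 6 treats exact solution.

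## 2. A Predictor-Corrector Algorithm with Extrapolation.

Replacing $\mathcal F$ by $\mathcal F/\omega$, we normalize the problem as follows.

**Hypothesis 2.1.** The SDLCP (1) has a solution $(X^*,Y^*)$ with $X^*+Y^*\preceq I$.

We assume this throughout Sections 2 to 5. Let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $X^*+Y^*$, and put $\sigma_{n+1}=1$. For $0<\theta\le1$ let
$$\mathcal F(\theta)=\mathcal F+\theta\big((I,I)-(\bar X,\bar Y)\big).$$
This set is independent of the choice of $(\bar X,\bar Y)\in\mathcal F$. It contains the positive definite pair
$$(\tilde X,\tilde Y)=(1-\theta)(X^*,Y^*)+\theta(I,I). \tag{2}$$

By [11], a monotone $m$-dimensional affine subspace that contains a positive definite pair contains exactly one positive definite pair with $XY=\theta I$. We denote this pair in $\mathcal F(\theta)$ by $(X(\theta),Y(\theta))$. These pairs form the *central trajectory*, and $X(1)=I$.

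An *$\epsilon$-solution* is a pair satisfying, for some $\theta\in(0,\epsilon]$,
$$(X,Y)\in\mathcal F(\theta),\qquad X\succeq O,\quad Y\succeq O,\qquad X\bullet Y\le n\theta. \tag{3}$$

For $X\succ O$ let $\|H\|_X=\|X^{-1/2}HX^{-1/2}\|$. Its square is a rational function of $X$ and $H$. Given $X\succ O$ and $\theta$, put $Y=\theta X^{-1}$ and consider the Newton system
$$dY=-\theta X^{-1}dX\,X^{-1},\qquad (X+dX,\,Y+dY)\in\mathcal F(\theta). \tag{4}$$
This is the AHO system at a pair with $XY=\theta I$. It has a unique solution, because a solution of the homogeneous system satisfies $0\le dX\bullet dY=-\theta\|dX\|_X^2$. A *Newton step for $\theta$* replaces $X$ by $X+dX$. We write
$$\delta_\theta(X)=\|dX\|_X,\qquad e_\theta(X)=\|X-X(\theta)\|_{X(\theta)},$$
and we set
$$\beta=\frac{200n}{200n+1},\qquad X_j=X(\beta^j),\qquad \rho_t=2^{-30mt},\qquad \ell=\lceil\log m\rceil+5 .$$

The algorithm stores an index $j$, a step length $t$, and approximations $V_0,\dots,V_m$ to $X_j,\dots,X_{j+m}$.

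**Algorithm 2.2.**

*Step 0.* Choose $\epsilon\in(0,1/4]$. Let $j=0$, $t=1$ and $V_0=I$. For $i=1,\dots,m$, obtain $V_i$ from $V_{i-1}$ by $\ell$ Newton steps for $\beta^i$.

*Step 1.* If $\beta^j\le\epsilon$, solve (4) with $X=V_0$ and $\theta=\beta^j$, output $(X+dX,Y+dY)$, and stop.

*Step 2 (Predictor Step).* If $t=1$, let $U_i=V_i$ for $0\le i\le m$ and $U_{m+1}=V_m$. If $t\ge2$, compute the $c=(c_0,\dots,c_{m-1})$ that minimizes
$$\Big\|V_m-\sum_{i<m}c_iV_i\Big\|_{V_0}^2+\rho_t^2\|c\|^2. \tag{5}$$
Define $U_i=V_i$ for $i<m$ and $U_{s+m}=\sum_{i<m}c_iU_{s+i}$ for $s\ge0$. Compute $U_t,\dots,U_{t+m}$ by repeated squaring of the companion matrix of this recurrence.

*Step 3 (Corrector Step).* For $i=0,\dots,m$, apply $\ell$ Newton steps for $\theta_i=\beta^{j+t+i}$ to $U_{t+i}$, obtaining $V_i'$. The iteration *fails* as soon as one of these matrices, including the initial and final ones, is not positive definite. It also fails if $\delta_{\theta_i}(V_i')>\rho_{2t}/3$ for some $i$. Otherwise it *succeeds*.

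*Step 4.* On success, replace each $V_i$ by $V_i'$ and $(j,t)$ by $(j+t,2t)$. On failure, replace $t$ by $t/2$. Go to Step 1.

The algorithm uses no information about the $\sigma_i$.

**Theorem 2.3.** *(Global Complexity Theorem) Assume Hypothesis 2.1.*

(i) *Algorithm 2.2 is well defined and returns an $\epsilon$-solution after $O(n\log(1/\epsilon))$ iterations.*

(ii) *Step 0 and each iteration solve $O(n^2\log n)$ systems (4) and use $n^{O(1)}\log\log(1/\epsilon)$ operations.*

(iii) *For every $k\in\{0,\dots,n\}$ with $\sigma_{k+1}>0$, the number of iterations is at most*
$$n^{O(k^2+1)}\big(\log(1/\sigma_{k+1})+\log\log(1/\epsilon)\big).$$

**Theorem 2.4.** *(Structure Theorem) Assume Hypothesis 2.1 and $\sigma_{k+1}>0$. There exist*

- *numbers $1\le\Delta\le n^{O(k^2+1)}$ and $2\le K\le(n/\sigma_{k+1})^{O(1)}$,*
- *a set $\mathcal E\subset\mathbb R$ with $0\in\mathcal E$ and $|\mathcal E|\le\Delta$, and*
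- *factorizations $X_j=R_jR_j^\top$ with square $R_j$,*

*such that the matrices $G_j=R_j^{-1}R_{j+1}$ satisfy*
$$\|G_{j+1}-G_j\|\le K\,2^{-\operatorname{dist}(j,\mathcal E)/\Delta}\qquad\text{for all }j\ge0. \tag{6}$$

**Remark 2.5.** Theorem 2.3 does not assert that the iterates soon approach the solution set. Let $\mathcal F=\{(X,Y):Y=\alpha(X-I/2)\}$ with $0<\alpha\le1$. The unique solution is $(I/2,O)$, so $\sigma_1=1/2$. We have $X(\theta)=xI$, where
$$x\big(\alpha(x-1/2)+\theta(1-\alpha/2)\big)=\theta .$$
This forces $x>3/4$ whenever $\theta\ge\alpha$. The asymptotic phase thus begins arbitrarily late as $\alpha\to0$, while the bound in (iii) is independent of $\alpha$.

## 3. Lemmas.

For a nonsingular matrix $P$, let $\mathcal F(\theta,P)$ be the image of $\mathcal F(\theta)$ under the scaling
$$(X,Y)\mapsto\big(P^{-1}XP^{-\top},\ P^\top YP/\theta\big).$$
The scaling divides inner products of first and second components by $\theta$, so $\mathcal F(\theta,P)$ is monotone. It sends $(X(\theta),Y(\theta))$ to a pair of the form $(W,W^{-1})$. The first three lemmas are standard estimates in the form that we need.

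**Lemma 3.1.** *Let $0<\theta\le1$. Every pair satisfying (3), in particular $(X(\theta),Y(\theta))$, satisfies*
$$X\bullet\tilde Y+\tilde X\bullet Y\le2n\theta\qquad\text{and}\qquad\operatorname{Tr}(X+Y)\le2n.$$

*Proof.* By (2), $\tilde X\bullet\tilde Y=\theta(1-\theta)\operatorname{Tr}(X^*+Y^*)+n\theta^2\le n\theta$. The first inequality follows from $(X-\tilde X)\bullet(Y-\tilde Y)\ge0$. The second follows from the first because $\tilde X,\tilde Y\succeq\theta I$. ∎

**Lemma 3.2.** *Write $e=e_\theta(X)$ and $\delta=\delta_\theta(X)$.*

(i) *If $e\le1/10$, then $X\succ O$, $\delta\le2e$ and $e_\theta(X+dX)\le2e^2$. Moreover $(X+dX,Y+dY)$ satisfies (3).*

(ii) *If $X\succ O$ and $\delta\le1/10$, then $e\le3\delta$.*

*Proof.* If $e<1$ then $X\succ O$. In both cases we scale with $P=X^{1/2}$. The pair $(X+dX,Y+dY)$ becomes $(I+D,I-D)$ with $\|D\|=\delta$, and $e=\|W^{-1}-I\|$. Put
$$E=W+W^{-1}-2I=W(W^{-1}-I)^2\succeq O .$$
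By monotonicity,
$$(I+D-W)\bullet(I-D-W^{-1})\ge0. \tag{7}$$

(i) With $H=I+D-W$, inequality (7) reads $H\bullet(-H-E)\ge0$. Hence $\|H\|\le\|E\|\le e^2/0.9$. It follows that
$$e_\theta(X+dX)=\|H\|_W\le1.1\|H\|\le2e^2,\qquad \delta\le\|H\|+\|W-I\|\le\frac{e^2+e}{0.9}\le2e .$$
Finally, $I\pm D\succ O$ and $(I+D)\bullet(I-D)\le n$, which gives (3).

(ii) Expanding (7) gives $\operatorname{Tr}E\le D\bullet(W-W^{-1})$. Let $z=(\operatorname{Tr}E)^{1/2}=\|W^{1/2}-W^{-1/2}\|$. Since $(W-W^{-1})^2=E^2+4E$, we get $z^2\le\delta\sqrt{z^4+4z^2}$. Thus $z\le2\delta/\sqrt{1-\delta^2}\le2.02\,\delta$. Since $\|W^{-1/2}\|_2\le1+z$, we obtain $e\le(1+z)z\le3\delta$. ∎

**Lemma 3.3.** *For $0<\theta\le1$ we have $e_{\beta\theta}(X(\theta))\le1/20$. In particular, $\frac12X(\theta)\preceq X(\beta\theta)\preceq2X(\theta)$.*

*Proof.* Let $(X,Y)=(X(\theta),Y(\theta))$. The pair $(X,Y)-(1-\beta)\theta(I-X^*,I-Y^*)$ lies in $\mathcal F(\beta\theta)$. Its image in $\mathcal F(\beta\theta,X^{1/2})$ is $(I+A,I+A')$, where
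$$A=-(1-\beta)\,\theta X^{-1/2}(I-X^*)X^{-1/2},\qquad A'=\frac{1-\beta}{\beta}\Big(I-X^{1/2}(I-Y^*)X^{1/2}\Big).$$
The norm of a positive semidefinite matrix is at most its trace. Hence Lemma 3.1 gives
$$\|A\|+\|A'\|\le\frac{\operatorname{Tr}Y+\sqrt n+\operatorname{Tr}X}{200n}\le\frac3{200}.$$
Let $(I+D,I-D)$ be the scaled Newton point for $\beta\theta$ at $X$. Monotonicity gives $(D-A)\bullet(D+A')\le0$, that is, $\|D-(A-A')/2\|\le\|A+A'\|/2$. So $\|D\|\le3/200$, and Lemma 3.2(ii) applies. ∎

**Lemma 3.4.** (i) *Every iteration with $t=1$ succeeds. Whenever Step 1 is reached,*
$$\|V_i-X_{j+i}\|_{X_{j+i}}\le\rho_t\qquad(0\le i\le m). \tag{8}$$

(ii) *Let $X_i=R_iR_i^\top$ be any factorizations with square $R_i$, and let $G_i=R_i^{-1}R_{i+1}$. An iteration with $t\ge2$ succeeds if*
$$\|G_{j+i}-G_j\|\le\rho_t\qquad(0\le i<t+m). \tag{9}$$

*Proof.* (i) Suppose that $\|V-X_i\|_{X_i}\le\rho_1$. By Lemma 3.3, $\|V-X_{i+1}\|_{X_{i+1}}\le2\rho_1+1/20\le1/10$. By Lemma 3.2(i), once the error $e$ is at most $1/10$, each Newton step replaces $2e$ by at most $(2e)^2$. After $\ell$ steps we therefore have
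$$\delta\le2e\le4^{-2^\ell}\le2^{-64m}\le\rho_2/3 .$$
This proves (8) after Step 0. It also proves that an iteration with $t=1$ succeeds if (8) holds. A success preserves (8) by Lemma 3.2(ii). A failure preserves it because $\rho_t\le\rho_{t/2}$.

(ii) The predictor commutes with congruence, and the errors in (8) are invariant under it. We may therefore assume $R_j=I$. Write $\rho=\rho_t$ and $G=G_j$. By Lemma 3.3, $\|G_i\|_2\le\sqrt2$ for all $i$, and $2^{-i}I\preceq X_{j+i}\preceq2^iI$.

Define the linear map $\mathcal G(H)=GHG^\top$ on $\mathcal S$, which has norm at most 2. Let $F_i=\mathcal G^i(I)$. We have $X_{j+i}=H_iH_i^\top$ with $H_i=G_j\cdots G_{j+i-1}$. Telescoping and (9) give $\|H_i-G^i\|\le i\,2^{i/2}\rho$. Hence
$$\|X_{j+i}-F_i\|\le2i\,2^i\rho\le4^i\rho\qquad(0\le i\le t+m). \tag{10}$$
Together with (8), this gives $\|V_i-F_i\|\le2\cdot4^m\rho$ for $i\le m$.

By the Cayley-Hamilton theorem for $\mathcal G$, there is a $c^*$ with $F_m=\sum_{i<m}c_i^*F_i$ and $1+\|c^*\|_1\le3^m$. The norms $\|\cdot\|_{V_0}$ and $\|\cdot\|$ agree within a factor 2. So the value of (5) at $c^*$ is at most $(5\cdot12^m\rho)^2$, and the minimizer $c$ satisfies
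$$\|c\|\le5\cdot12^m,\qquad\Big\|V_m-\sum_{i<m} c_iV_i\Big\|\le10\cdot12^m\rho .$$
Put $\Lambda=2^{5m}$. Since $m\ge3$, we obtain
$$1+\|c\|_1\le\Lambda,\qquad \Big\|F_m-\sum_{i<m} c_iF_i\Big\|\le\Lambda^2\rho .$$
Applying $\mathcal G^s$ gives $\|F_{s+m}-\sum_{i<m} c_iF_{s+i}\|\le2^s\Lambda^2\rho$.

Let $a_s=\max_{i<s+m}\|U_i-F_i\|$. Then $a_0\le\Lambda^2\rho$ and $a_{s+1}\le(\Lambda-1)a_s+2^s\Lambda^2\rho$. By induction, $a_s\le\Lambda^{s+2}\rho$. Using (10), $t\ge2$ and $m\ge3$, we find for $i\le t+m$ that
$$\|U_i-X_{j+i}\|_{X_{j+i}}\le2^{t+m}\big(\Lambda^{t+3}+4^{t+m}\big)\rho\le2^{14mt}\rho\le\tfrac12\rho^{1/2}.$$
By Lemma 3.2(i), all matrices in Step 3 are positive definite, and after $\ell\ge3$ Newton steps we have $\delta\le\rho^4\le\rho_{2t}/3$. ∎

The next lemma is a Newton polygon argument. Its constants do not depend on the coefficients of $g$.

**Lemma 3.5.** *Let $\nu\ge1$ be an integer, and let $f:(0,1]\to[-1,1]$ have at most $\nu$ discontinuities. Suppose that $g(s,f(s))=0$ for all $s$, where $g\ne0$ is a real polynomial of degree at most $\nu$. Then there is a set $\mathcal E_f\subset\mathbb R$ of at most $2\nu$ points with the following property. On every interval $\mathcal I\subset[0,\infty)$ at distance at least $r$ from $\mathcal E_f$, the function $\lambda\mapsto f(2^{-\lambda})$ varies by at most $44\cdot2^{-r/\nu}$.*

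*Proof.* Write $g(s,y)=\sum_is^ig_i(y)$, and let $a_i$ be the sum of the absolute values of the coefficients of $g_i$. The convex function
$$\lambda\mapsto\max_{i:\,a_i\neq0}(\log a_i-i\lambda)$$
has at most $\nu$ breakpoints on $\mathbb R$. Let $\mathcal E_f$ consist of these breakpoints and the discontinuities of $f(2^{-\lambda})$.

The claim is trivial for $r<1$, so let $r\ge1$. A single index $i$ attains the maximum on the whole $r$-neighborhood of $\mathcal I$. Let $\lambda\in\mathcal I$ and $s=2^{-\lambda}$. Comparing the terms at $\lambda\pm r$ gives $a_ls^l\le2^{-r|l-i|}a_is^i$ for all $l$. Since $g(s,f(s))=0$ and $|f|\le1$,
$$|g_i(f(s))|\le4\cdot2^{-r}a_i .$$

By continuity, these values $f(s)$ fill an interval. Let $u$ be its length, and suppose $u>0$. Interpolate $g_i$ at $\nu+1$ equally spaced points of the closure of this interval. The absolute values of the coefficients of the $l$th Lagrange polynomial sum to at most $(2\nu/u)^\nu/(l!\,(\nu-l)!)$. Hence
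$$a_i\le4\cdot2^{-r}a_i\,\frac{(4\nu/u)^\nu}{\nu!}\le4\cdot2^{-r}a_i\,(11/u)^\nu .$$
This gives $u\le44\cdot2^{-r/\nu}$. ∎

We say that a set has *complexity at most $\nu$* if it is defined by a Boolean combination of sign conditions on at most $\nu$ real polynomials of degree at most $\nu$. We quote quantifier elimination in the following form.

**Lemma 3.6.** ([19]; see also [7, Chapter 14].) *Consider a prenex formula over $\mathbb R$ with $n_0\ge1$ free variables and $w$ quantifier blocks of $n_1,\dots,n_w\ge1$ variables. Suppose that it involves at most $\nu$ polynomials of degree at most $\nu$, where $\nu\ge2$. Then the set it defines has complexity at most*
$$\nu'=\nu^{2^{O(w)}n_0n_1\cdots n_w}.$$
*If the given coefficients are integers of bit length at most $L$, the new ones can be taken to be integers of bit length at most $L\nu'$.*

## 4. Proof of Theorem 2.4.

The known degree bounds for the central trajectory are exponential in $n$, so we cannot usefully apply L3.5 to the trajectory itself. We apply it instead to a family of scalings with only $O(k^2)$ free parameters. These scalings depend on $(X^*,Y^*)$ and occur only in the proof.

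Write $\sigma=\sigma_{k+1}$ and $\kappa=2n/\sigma\ge4$. The matrices $X^*$ and $Y^*$ commute, so after an orthogonal change of basis both are diagonal. Let $T$ index the $k$ smallest diagonal entries of $X^*+Y^*$. The other indices split into two sets:

- $B$, on which $X^*_{ii}\ge\sigma$ and $Y^*_{ii}=0$;
- $N$, on which $Y^*_{ii}\ge\sigma$ and $X^*_{ii}=0$.

Let $\Pi$ be the coordinate projector onto $B\cup N$. Conditions on empty blocks are to be ignored.

### 4.1. A family of scalings.

For $0<s\le1$ and a nonsingular $k\times k$ matrix $S$, put
$$\theta=s^2,\qquad P=\operatorname{diag}(I_B,\ S,\ sI_N),\qquad W=P^{-1}X(\theta)P^{-\top}. \tag{11}$$
By (2), $\tilde X$ is diagonal and dominates both $X^*$ and $\theta I$, and likewise $\tilde Y$ dominates $Y^*$ and $\theta I$. Thus both $P^{-1}\tilde XP^{-\top}$ and $P^\top\tilde YP/\theta$ dominate $\sigma\Pi$. Lemma 3.1 therefore gives, for every $S$,
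$$\Pi\bullet(W+W^{-1})\le\kappa. \tag{12}$$

Let $M=\kappa^3$. For a further $k\times k$ matrix $Q$, define
$$\Phi(s,S,Q)=\min_{(X,Y)\in\mathcal F(\theta,P)}\Big\{\|X\|^2+\|Y\|^2+4M^2\big(\|X_{TT}-I\|^2+\|Y_{TT}-I-QQ^\top\|^2\big)\Big\}$$
and
$$\mathcal C(s)=\{(S,Q):\det S\ne0,\ \Phi(s,S,Q)\le M^2\}\subset\mathbb R^{2k^2}.$$
This minimization has no semidefinite constraints.

Call a function *simple* if it is a quotient of real polynomials of degree $n^{O(1)}$ whose denominator does not vanish when $s>0$ and the matrices $S$ involved are nonsingular. Parametrize $\mathcal F(\theta)$ by the point (2) and a fixed basis of the direction space of $\mathcal F$. After scaling, the point and the basis have simple entries with common denominator $(s\det S)^2$. The function minimized in $\Phi$ is a strictly convex quadratic in the $m$ parameters. By Cramer's rule, $\Phi$ is simple.

**Lemma 4.1.** *The set $\mathcal C(s)$ is nonempty and compact. For every $(S,Q)\in\mathcal C(s)$, the matrix $W$ in (11) satisfies*
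$$\operatorname{Tr}(W+W^{-1})\le K_0:=24\kappa^7. \tag{13}$$

*Proof.* First choose $S$ so that $W_{TT}=I$. By (12), $\operatorname{Tr}W\le\kappa+k\le2\kappa$. Also by (12), $\Pi W\Pi\preceq\kappa I$ and $\Pi\preceq\kappa W$.

For $v\in\mathbb R^n$, write $v_1=\Pi v$, $v_2=v-v_1$ and $|v|=(v^\top Wv)^{1/2}$. Then $\|v_1\|\le\sqrt\kappa\,|v|$, and
$$\|v_2\|=|v_2|\le|v|+|v_1|\le|v|+\sqrt\kappa\,\|v_1\|\le(1+\kappa)|v| .$$
So $\|v\|^2\le2\kappa^2|v|^2$, that is, $W^{-1}\preceq2\kappa^2I$. Consequently
$$\|W\|^2+\|W^{-1}\|^2\le4\kappa^2+4n\kappa^4\le M^2 .$$
Since $(W^{-1})_{TT}\succeq(W_{TT})^{-1}=I$, we can write $(W^{-1})_{TT}=I+QQ^\top$. Taking $(X,Y)=(W,W^{-1})$ in the definition of $\Phi$ shows that $(S,Q)\in\mathcal C(s)$.

Now let $(S,Q)$ be any element of $\mathcal C(s)$, and let $(X,Y)$ attain the minimum. Then $\|X\|^2+\|Y\|^2\le M^2$ and $X_{TT},Y_{TT}\succeq I/2$. Hence
$$v^\top Xv\ge\tfrac12\|v_2\|^2-2M\|v_1\|\|v_2\|-M\|v_1\|^2\ge\tfrac14\|v_2\|^2-(4M^2+M)\|v_1\|^2 .$$
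Thus $X+5M^2\Pi\succeq I/4$, and the same holds for $Y$. Monotonicity of $\mathcal F(\theta,P)$ gives
$$X\bullet W^{-1}+Y\bullet W\le n+X\bullet Y\le M^2 .$$
Combining these facts with (12), we obtain $\frac14\operatorname{Tr}(W+W^{-1})\le M^2+5M^2\kappa$. This proves (13).

By (13), the eigenvalues of $W_{TT}=S^{-1}X(\theta)_{TT}S^{-\top}$ lie in $[1/K_0,K_0]$. So for fixed $s$, both $S$ and $S^{-1}$ are bounded on $\mathcal C(s)$. The matrix $Q$ is bounded because $\|I+QQ^\top\|\le M+1/2$. Compactness follows from the continuity of $\Phi$. ∎

On the direction space of $\mathcal F(\theta,P)$, monotonicity means $\|dX-dY\|\le\|dX+dY\|$. Since this space has dimension $m$, we have the Minty representation
$$\mathcal F(\theta,P)=\{(X,Y):X-Y=\mathcal M(X+Y)+Z\}. \tag{14}$$
Here $Z\in\mathcal S$, and $\mathcal M$ is a linear map on $\mathcal S$ of norm at most 1. By Cramer's rule, their entries in a fixed orthonormal basis of $\mathcal S$ are simple functions of $(s,S)$. If $(S,Q)\in\mathcal C(s)$, substituting $(W,W^{-1})$ in (14) gives $\|Z\|\le2K_0$.

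### 4.2. An algebraic choice of scaling.

The support function of a nonempty compact set is differentiable almost everywhere. So for each $s$, almost every linear functional $\psi$ has a unique maximizer on $\mathcal C(s)$. The exceptional pairs $(s,\psi)$ form a semialgebraic set. By Fubini's theorem, we can fix $\psi$ so that the exceptional values of $s$ have measure zero. Being semialgebraic, this set of values is finite.

For each $s$ choose a maximizer $\xi(s)\in\mathcal C(s)$. Let $P(s),W(s),\mathcal M(s),Z(s)$ be the corresponding objects in (11) and (14). With $\gamma=\sqrt\beta$, put
$$R(s)=P(s)W(s)^{1/2},\qquad\Gamma(s)=P(s)^{-1}P(\gamma s).$$
Then $X(s^2)=R(s)R(s)^\top$, and
$$G(s):=R(s)^{-1}R(\gamma s)=W(s)^{-1/2}\,\Gamma(s)\,W(\gamma s)^{1/2}. \tag{15}$$
Lemma 3.3 gives $\|G(s)\|_2\le\sqrt2$. By (13), $\|\Gamma(s)\|_2\le2K_0$.

**Lemma 4.2.** *Every entry $f$ of $\mathcal M(s)$, $Z(s)/(2K_0)$ or $\Gamma(s)/(2K_0)$ satisfies the hypotheses of Lemma 3.5 with $\nu=n^{O(k^2+1)}$.*

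*Proof.* We have $|f|\le1$, and $f(s)=\phi(s,\xi(s),\xi(\gamma s))$ for a simple function $\phi$. Let $\mathcal A$ be the set of $(s,z,y)$ with $0<s\le1$ such that
$$\exists\,\xi\in\mathcal C(s),\ \xi'\in\mathcal C(\gamma s):\qquad z=\psi(\xi)+\psi(\xi'),\quad y=\phi(s,\xi,\xi').$$
This formula has three free variables, one block of $4k^2$ quantified variables, and $O(1)$ polynomials of degree $n^{O(1)}$. By Lemma 3.6, $\mathcal A$ has complexity $n^{O(k^2+1)}$.

Let $\mathcal H$ be the set of $(s,y)$ such that
$$\exists z\ \forall z',y':\qquad(s,z,y)\in\mathcal A\ \text{ and }\ \big[(s,z',y')\in\mathcal A\Rightarrow z'\le z\big].$$
Substitute the quantifier-free description of $\mathcal A$. Only a bounded number of variables remain, so $\mathcal H$ also has complexity $n^{O(k^2+1)}$.

The set $\mathcal H$ contains the graph of $f$ and coincides with it over all but finitely many $s$. It therefore has empty interior. Hence it lies in the zero set of the product $g$ of the nonzero polynomials in its description. This product has degree $n^{O(k^2+1)}$.

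Finally, consider the set of $s_0\in(0,1]$ at which the following statement is false:
$$\exists y_0\ \forall a>0\ \exists b>0\ \forall(s,y)\in\mathcal H:\qquad|s-s_0|<b\Rightarrow|y-y_0|<a .$$
This set contains all discontinuities of $f$. It is finite, because a semialgebraic function of one variable is piecewise continuous. By Lemma 3.6 it has complexity $n^{O(k^2+1)}$. Each of its points is a root of a nonzero polynomial in its description, so it has $n^{O(k^2+1)}$ points. ∎

### 4.3. Completion of the proof.

Let the subscript $j$ denote evaluation at $s=\gamma^j=2^{-hj}$, where $h=\frac12\log(1/\beta)$. Note that $1/(400n)\le h\le1$. Define
$$\mathcal E=\{0\}\cup\bigcup_fh^{-1}\mathcal E_f,$$
where $f$ runs over the $m^2+m+n^2$ functions of Lemma 4.2.

Fix $j$, and put $\eta=2^{-h\operatorname{dist}(j,\mathcal E)/\nu}$. Apply Lemma 3.5 on the interval $[hj,h(j+2)]$. For $i=j$ and $i=j+1$ it gives
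$$\|\mathcal M_i-\mathcal M_{i+1}\|_2+\|Z_i-Z_{i+1}\|+\|\Gamma_i-\Gamma_{i+1}\|\le\kappa^{O(1)}\eta. \tag{16}$$

We transfer this estimate to the matrices $W_i$. Put
$$A=W_i-W_{i+1},\qquad A'=W_i^{-1}-W_{i+1}^{-1}=-W_i^{-1}AW_{i+1}^{-1}.$$
Subtracting the equations (14) for $i$ and $i+1$, and using (13) and (16), we obtain
$$A-A'=\mathcal M_i(A+A')+E\qquad\text{with }\|E\|\le\kappa^{O(1)}\eta .$$
So $\|A-A'\|\le\|A+A'\|+\|E\|$. By (13), $\|A\|+\|A'\|\le2K_0$. Therefore
$$\frac{4\|A\|^2}{K_0^2}\le4\operatorname{Tr}\big(AW_i^{-1}AW_{i+1}^{-1}\big)=\|A-A'\|^2-\|A+A'\|^2\le4K_0\|E\| .$$
This yields $\|W_i-W_{i+1}\|\le\kappa^{O(1)}\eta^{1/2}$.

On the set $K_0^{-1}I\preceq W\preceq K_0I$, the maps $W\mapsto W^{\pm1/2}$ are Lipschitz with constant $K_0^{O(1)}$. Hence (15) and (16) imply
$$\|G_{j+1}-G_j\|\le\kappa^{O(1)}\eta^{1/2}.$$
This proves (6) with $K=\kappa^{O(1)}$ and $\Delta=\max\{|\mathcal E|,\,2\nu/h\}$. ∎

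## 5. Proof of Theorem 2.3.

### 5.1. Proof of (i) and (ii).

By Lemma 3.4(i), $t$ is always a power of two with $t\ge1$. It starts at 1, so there are never more failures than successes. Each success increases $j$, and the algorithm stops once
$$j\ge J:=\lceil\log\epsilon/\log\beta\rceil=O(n\log(1/\epsilon)).$$
By (8) and Lemma 3.2(i), the output is an $\epsilon$-solution. This proves (i).

By induction $t\le j+1$, so $t\le J$ in every iteration. An iteration solves at most $(m+1)(\ell+1)$ systems (4) and one positive definite system for (5). It tests definiteness by Gaussian elimination. The required powers of $\beta$, of $1/2$ and of the companion matrix take $n^{O(1)}\log J$ operations. Since $\log J=O(\log n+\log\log(1/\epsilon))$, (ii) follows.

### 5.2. Proof of (iii).

Take $\Delta$, $K$ and $\mathcal E$ from Theorem 2.4, and put
$$d(j)=\operatorname{dist}(j,\mathcal E),\qquad\Delta'=32m\Delta,\qquad\tau(j)=\max\{1,\ d(j)/\Delta'-\log K\}.$$

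*Every iteration with $t\le\tau(j)$ succeeds.* For $t=1$ this is Lemma 3.4(i). For $t\ge2$ we have $t+m\le mt$ and $d(j)\ge32m\Delta(t+\log K)$. Summing (6) gives, for $i<t+m$,
$$\|G_{j+i}-G_j\|\le mt\,K\,2^{-(d(j)-mt)/\Delta}\le2^{-30mt}.$$
So Lemma 3.4(ii) applies.

*At all times $t\ge\tau(j)/2$.* This holds initially because $\tau(0)=1$. A failure requires $t>\tau(j)$, so halving $t$ preserves the inequality. After a success, the new step length is $2t$, and $\tau(j+t)\le\tau(j)+t\le3t$.

Successful iterations start at distinct integers $j\in[0,J)$, and we count them in two groups.

At most $\Delta(4\Delta'\log K+1)$ of them have $d(j)<2\Delta'\log K$.

Each of the others advances $j$ by at least $\tau(j)/2\ge d(j)/(4\Delta')$. For an integer $r$, the set where $2^r\le d(j)<2^{r+1}$ is covered by $2\Delta$ intervals of length $2^r$. It therefore contains at most $2\Delta(4\Delta'+1)$ of these starting points. Since $0\in\mathcal E$, they satisfy $1\le d(j)\le j<J$, so only $0\le r\le\log J$ occurs.

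Including failures, the number of iterations is $O(\Delta\Delta'(\log K+\log J))$. This is the bound in (iii). ∎

## 6. Exact Solution of Semidefinite Programs.

We now return to the unnormalized problem.

**Condition 6.1.** For an integer $p\ge1$, the SDLCP has a solution such that $X^*+Y^*\preceq2^pI$ and at most $k$ eigenvalues of $X^*+Y^*$ are less than $2^{-p}$.

For linearly independent $A_i\in\mathcal S$, consider the pair of SDPs
$$\min\{C\bullet X:A_i\bullet X=b_i,\ X\succeq O\},\qquad\max\Big\{b^\top y:Y=C-\sum_iy_iA_i\succeq O\Big\}. \tag{17}$$
The pairs $(X,Y)$ satisfying the linear constraints form a monotone affine subspace of dimension $m$. The solutions of its SDLCP are the optimal pairs with zero duality gap.

**Theorem 6.2.** *Assume Condition 6.1. Suppose that the data are rational numbers of bit length at most $L$, and that $p$ and $L$ are given.*

(i) *For any integer $q\ge1$, a point within distance $2^{-q}$ of the solution set of the SDLCP can be computed in $n^{O(k^2+1)}(p+\log(L+q))^2$ operations.*

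(ii) *For (17), let $v$ be the optimal value and $r$ a rational number of bit length at most $L$. Whether $v<r$, $v=r$ or $v>r$ can be decided in $n^{O(k^2+1)}(p+\log L)^2$ operations.*

(iii) *For each fixed $k\ge0$, the problem in (ii), with $p$ in unary and Condition 6.1 as a promise, is equivalent to PosSLP under polynomial-time Turing reductions.*

Combining a doubly logarithmic bound with root separation follows Tiwari [23] and Etessami, Stewart and Yannakakis [9]. The hardness proof adapts the construction of Tarasov and Vyalyi [22] so that the spectrum is controlled.

*Proof of (i).* Divide $\mathcal F$ by $2^p$. Hypothesis 2.1 then holds with $\sigma_{k+1}\ge2^{-2p}$. Let $\Omega$ be the set of $\epsilon\in(0,1]$ for which every $\epsilon$-solution is within $2^{-p-q}$ of a solution. By Lemma 3.1 the $\epsilon$-solutions are uniformly bounded, and their limit points as $\epsilon\to0$ are solutions. So $\Omega$ contains all sufficiently small positive numbers.

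Write semidefinite matrices as Gram matrices. Then $\Omega$ is defined by a formula with two blocks of $O(n^2)$ variables and $O(n^2)$ polynomials of bounded degree. By Lemma 3.6, it is described by univariate integer polynomials with coefficients of bit length at most
$$L'=(L+p+q)\,2^{n^{O(1)}} .$$
By Cauchy's root bound, these polynomials have constant signs on $(0,2^{-L'-1})$. This whole interval therefore lies in $\Omega$.

Repeated squaring produces an $\epsilon$ in this interval with $\log\log(1/\epsilon)=O(\log L')$. Run Algorithm 2.2 with this $\epsilon$ and multiply the output by $2^p$. Theorem 2.3 gives the operation count.

*Proof of (ii).* Gaussian elimination gives equations for $\mathcal F$ of bit length $Ln^{O(1)}$. The number $v-r$ is the only value of $C\bullet X-r$ at a solution of the SDLCP. By Lemma 3.6, it is a root of a nonzero integer polynomial with coefficients of bit length at most $L''=L\,2^{n^{O(1)}}$. So either $v=r$ or $|v-r|\ge2^{-L''-1}$. Part (i) with $q=O(L'')$ approximates $v$ within $2^{-L''-3}$, which decides the question.

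*Proof of (iii).* A computation with polynomially many operations on rational inputs can be simulated in polynomial time with a PosSLP oracle. One stores numerators and denominators as straight-line programs [4]. It remains to reduce PosSLP to the case $k=0$.

Consider circuits with inputs $1$ and $1+\alpha$, where $\alpha>0$, and with gates $(x+y)/2$ and $x^2$. Inputs count as gates. Call a number *represented* if it is the difference of two gate values. Thus $0$ and $\alpha$ are represented. If $u=x-y$ and $u'$ are represented, then $O(1)$ further gates represent
$$-u,\qquad \frac{u\pm u'}2,\qquad\frac{u^2}4=\frac{x^2+y^2}2-\Big(\frac{x+y}2\Big)^2 .$$
By polarization they also represent $uu'/8$.

Write each integer computed by a given straight-line program as a quotient $u/w$ of represented numbers with $w>0$. Start from $1=\alpha/\alpha$, and use
$$\frac uw\cdot\frac{u'}{w'}=\frac{uu'/8}{ww'/8},\qquad\frac uw\pm\frac{u'}{w'}=\frac{(uw'\pm u'w)/16}{ww'/16}.$$
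We obtain a circuit with $g$ gates, where $g$ is linear in the program length and independent of $\alpha$. It has two gates $a$ and $a'$ such that the difference $v_a-v_{a'}$ of their values has the sign of the program's output. Take $\alpha=2^{-g-1}$. Then every gate value $v_i$ lies in $[1,(1+\alpha)^{2^g}]\subset[1,2]$.

Keep only the gates on which $a$ depends, including $a$. Define a block-diagonal matrix $Y(y)$ with one variable $y_i$ and one block for each gate $i$. For an input, an average of gates $h$ and $l$, and the square of gate $h$, the blocks are respectively
$$y_i-v_i,\qquad y_i-\frac{y_h+y_l}2,\qquad\begin{pmatrix}y_i&y_h\\y_h&1\end{pmatrix}.$$
Let $Y^*$ be the value of $Y(y)$ when $y_i=v_i$ for all $i$.

Let $\lambda_i$ be the derivative of the output $a$ with respect to a perturbation of gate $i$. It is a nonempty sum, over paths from $i$ to $a$, of products of gate derivatives, each of which lies in $[1/2,4]$. Hence $2^{-g}\le\lambda_i\le5^g$. Let $X^*$ be block diagonal, with block $\lambda_i$ for an input or an average, and block $\lambda_i(1,-v_h)^\top(1,-v_h)$ for a square. By the chain rule,
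$$X^*\bullet Y(y)=y_a-v_a\qquad\text{for all }y. \tag{18}$$
So $Y^*$ solves $\min\{y_a:Y(y)\succeq O\}$, with value $v_a$ and complementary multiplier $X^*$. Each scalar block of $X^*+Y^*$ equals $\lambda_i$. Each $2\times2$ block has eigenvalues $1+v_h^2$ and $\lambda_i(1+v_h^2)$. All eigenvalues therefore lie in $[2^{-g},5^{g+1}]$.

The map $y\mapsto Y(y)$ is injective, so we can compute rational $C'$ and $r'$ with $y_a=C'\bullet Y(y)+r'$. With $Y(y)$ as the matrix variable, this program has the form of the first problem in (17), with value $v_a-r'$. By (18), $X^*$ is an optimal dual slack for it.

The same construction for $a'$, with the objective of maximizing $-y_{a'}$, has the form of the second problem in (17), with value $-v_{a'}$. The direct sum of the two pairs has value $v_a-v_{a'}-r'$. It satisfies Condition 6.1 with $k=0$ and $p=3(g+1)$. Comparing its value with $-r'$ decides the PosSLP instance. ∎

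## 7. Concluding Remarks.

We compare the results with those of [10] and note their limits.

- The theorem of [10], in the form proved in [12], gives asymptotic Q-quadratic convergence under strict complementarity, with two Newton systems per iteration. Theorem 2.3 bounds the total work from the start and allows strict complementarity to fail. Our iterations are more expensive, and we claim no Q-order.
- Our bounds count exact operations at unit cost. The polynomial factors are large, and we make no claim about practical efficiency. By Theorem 6.2(iii), a polynomial-time Turing algorithm for the exact problem exists if and only if PosSLP is in P, even when $k=0$.
- We do not settle the complexity of exact SDP in general, since our bound is exponential in $k^2$. A bound polynomial in $k$ would, on taking $k=n$, solve linear programs in a number of operations polynomial in $n$ and $\log L$. Central paths of linear programs can have exponentially many turns [2], so such a bound would presumably require a different approach. We leave open whether $n^{O(k^2+1)}$ can be replaced by $f(k)\,n^{O(1)}$.
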